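\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tO}{\tilde O}

\title{Efficient Active Learning of Halfspaces with Massart Noise\\
under Every Distribution with Bounded Disagreement Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time active learning algorithm that learns $d$-dimensional halfspaces with Massart noise to error $\OPT+\eps$ under every distribution for which the class of halfspaces has a bounded disagreement coefficient $\theta$. No assumption is made on densities or tails. For noise rate at most $\eta$ and margin $\gamma$, which may be exponentially small, it requests $\tO(\theta d\log(1/\gamma)/(1-2\eta)^2)$ labels. Earlier bounds of this form rely on minimizing the empirical error, which is NP-hard. The factor $\theta$ in the label bound can be replaced by the inverse of the splitting index, and the algorithm also tolerates Tsybakov noise.

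It follows that label savings without noise imply efficient learning with noise. Suppose that some procedure, however slow, infers the noiseless labels of $M$ random points from $\Lambda$ queries. Then our algorithm reaches error $\OPT+O(\Lambda/M)$ under Massart noise, in polynomial time, from $\tO(\Lambda d\log(1/\gamma)/(1-2\eta)^2)$ labels.
\end{abstract}

\section{Introduction}

An active learner sees many unlabeled examples and chooses a few of them to be labeled. How much this saves depends on the distribution of the examples, and two parameters describe the dependence for arbitrary distributions: the disagreement coefficient \cite{BBL06,Han07,Han14} and the splitting index \cite{Das05,BH12}. Both give label bounds in the presence of noise. The algorithms behind these bounds either enumerate a cover of the class or minimize the empirical error. For halfspaces the cover is exponentially large and the minimization is NP-hard \cite{ABSS97}.

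Balcan and Feldman \cite{BF13} took up the problem of making active learning both efficient and noise tolerant, and solved it for homogeneous halfspaces with random classification noise over log-concave distributions. Later work reached the harder Massart model, where each label is flipped with its own unknown probability of at most $\eta<1/2$ \cite{ABHU15,ABHZ16,YZ17,ZSA20,ZL21}. These algorithms all need geometric conditions, such as upper and lower bounds on the density of every two-dimensional projection. Some condition is unavoidable: for general distributions, reaching the optimal error under Massart noise is hard for statistical query algorithms \cite{CKMY20} and, under lattice assumptions, for all efficient algorithms \cite{DKMR22}. This leaves open whether the general theory of noise-tolerant active learning can be made efficient for halfspaces.

\subsection{Our Results}

We show that it can. The parameter that was introduced to bound the number of labels also bounds the running time.

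Let $\theta$ bound the disagreement coefficient of every homogeneous halfspace at all scales above $r=\eps/(32\theta)$. Write $\beta=1-2\eta$ and let $\gamma$ be the margin of the target. Our algorithm runs in time $\poly(d,\theta,1/\eps,1/\beta,\log(1/\gamma))$, returns a halfspace of error at most $\OPT+\eps$, and requests
\[
\tO\left(\frac{\theta\, d\log(1/\gamma)}{\beta^2}\right)
\]
labels (Corollary~\ref{cor:massart}). Apart from $\log(1/\gamma)$ and other logarithmic factors, this is the bound that disagreement-based algorithms obtain for a worst-case target when they are given an error minimization oracle \cite{Han14}. To our knowledge, no polynomial-time algorithm was known under this condition even with an unlimited supply of labels. For integer examples with $b$-bit coordinates one can always take $\log(1/\gamma)=\tO(db)$.

The algorithm often does better than disagreement-based methods. If the splitting index at scale $r$ is $\rho$, the factor $\theta$ in the label bound becomes $1/\rho$. For instance, for any mixture of $k$ mean-zero log-concave distributions with condition numbers at most $K$, it uses $\tO(kd\log K/\beta^2)$ labels (Theorem~\ref{thm:logc}). A single isotropic component gives back the near-optimal bound of Zhang and Li \cite{ZL21}, up to logarithmic factors. The same algorithm learns in polynomial time under Tsybakov noise with any fixed exponent (Corollary~\ref{cor:tsyb}).

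\smallskip\noindent{\bf Competing with noiseless learners:}
The guarantee can also be stated without either parameter. Suppose that all noiseless labels of $M$ random points can be inferred from $\Lambda$ queries, by a procedure that knows the distribution and has unlimited time. Then our algorithm reaches error $\OPT+O(\Lambda/M)$ under Massart noise, in polynomial time, with $\tO(\Lambda d\log(1/\gamma)/\beta^2)$ labels (Theorem~\ref{thm:pool}). So Massart noise can be computationally hard at accuracy $\eps$ only on distributions where, even without noise, labeling a pool of polynomial size takes queries to an $\Omega(\eps)$ fraction of it. For the weaker error guarantee $\eta+\eps$ we obtain a competitive label bound on \emph{every} distribution of bounded bit length (Corollary~\ref{cor:all}).

\smallskip\noindent{\bf Techniques:}
Under our assumption the data need not determine the direction of the target, so we cannot measure progress by angles. We certify the labels of individual points instead. The basic tool is an online forecaster that is confined to a convex set of weight vectors and keeps a running \emph{debt}. If the set contains the target, the debt stays bounded. We run one forecaster, the \emph{champion}, on the whole unit ball. For each point $z$ of an unlabeled test set we run two more, one for each label of $z$. The one that contradicts the champion on $z$ is its \emph{challenger}.

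When the champion and a challenger disagree on an example, we can divide its weight between them so that their total debt grows \emph{whatever the label is}. The champion's debt is bounded. Hence challengers eventually exceed the bound, and each one that does so reveals the label of its test point. A small disagreement coefficient forces most challengers to be far from the champion. The splitting index then supplies a single example that works against many of them at once.

\subsection{Additional Related Work}

Polynomial-time passive algorithms with error $\OPT+\eps$ are known for Massart noise \cite{DKTZ20} and Tsybakov noise \cite{DKKTZ21}, again under bounds on two-dimensional densities. Without distributional assumptions one can efficiently reach error $\eta+\eps$ \cite{DGT19,CKMY20}. Other efficient active learners assume a model for the conditional probability of the label \cite{DGS12,ZN22}, which Massart noise does not provide. Sharma \cite{Sha26} studies when a pool can simulate membership queries, and extends the simulation to Massart noise.

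The closest competitive result is that of Gonen, Sabato and Shalev-Shwartz \cite{GSS13}. Without noise, they label any pool exactly in polynomial time with $O(d\log(1/\gamma))$ times the optimal number of queries. Theorem~\ref{thm:pool} attains this ratio under Massart noise, up to $\tO(1/\beta^2)$, for random pools and with a small error. Price and Zhou \cite{PZ23} give a competitive agnostic learner whose running time is polynomial in the number of hypotheses.

Several of our ingredients come from earlier work. Deciding a label by comparing hypotheses constrained to either side of the point is due to Dasgupta, Hsu and Monteleoni \cite{DHM07}, who make the comparison by minimizing the empirical error. Querying the point that splits the most pairs is from \cite{Das05}; see also \cite{TD17}. Our forecaster uses the leaky ReLU loss \cite{Byl94,DGT19}, rescaled example by example as in \cite{CKMY20} and in the online algorithm of \cite{DKTZ24}, whose bounds are polynomial in $1/\gamma$. We combine this loss with continuous exponential weights, analyzed and implemented as for universal portfolios \cite{BK99,KV02}, and with a restart rule like that of the CUSUM test \cite{Pag54}.

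\smallskip\noindent{\bf Organization:}
Section~\ref{sec:model} has the definitions and some examples. Section~\ref{sec:main} presents the algorithm and the main theorem. Section~\ref{sec:comp} compares it with noiseless learners, and Section~\ref{sec:logc} treats log-concave mixtures. The forecaster is constructed in Appendix~\ref{app:forecast}.

\section{Noise, Disagreement and Splitting}
\label{sec:model}

Let $D$ be a distribution on $\R^d\setminus\{0\}$, with $d\ge2$. Put $h_w(x)=\mathrm{sign}(w\cdot x)$, where $\mathrm{sign}(0)=1$, and $\dist(v,w)=\Pr_D[h_v(x)\ne h_w(x)]$. Call $w$ \emph{regular} if $\Pr_D[w\cdot x=0]=0$. By Fubini's theorem, Lebesgue-almost every $w$ is regular.

The target is a regular unit vector $w^*$. The learner draws independent examples from $D$ and may request the label of each of them once. Given the examples, the labels $y\in\{-1,1\}$ are independent and satisfy
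\[
\E[y\mid x]=\beta(x)\,h_{w^*}(x)
\]
for an unknown function $\beta(x)\in[0,1]$. \emph{Massart noise} of rate $\eta$ means that $\beta(x)\ge\beta=1-2\eta$ everywhere. The error of $h_{w^*}$ is denoted by $\OPT$, and the error of any $h_w$ is at most $\OPT+\dist(w,w^*)$. We say that an algorithm \emph{learns to accuracy $\eps$} if, with probability at least $1-\delta$, it returns $\hat w$ with $\dist(\hat w,w^*)\le\eps$.

The target has \emph{margin} $\gamma$ if $|w^*\cdot x|\ge\gamma\|x\|$ almost surely. If the examples are integer vectors with $b$-bit coordinates, Cramer's rule gives a target with the same labels and margin $2^{-O(d(b+\log d))}$. Our main theorem allows a few exceptions to both the noise bound and the margin. Given $\beta$ and $\gamma$, call $x$ \emph{weak} if $\beta(x)<\beta$ or $|w^*\cdot x|<\gamma\|x\|$.

Throughout, $\eps,\delta,\gamma,r\in(0,1/2]$ and $\beta\in(0,1]$. Algorithms are given the numerical parameters of the statement, but not $D$. We count arithmetic operations on real numbers, as is usual for log-concave sampling. We also solve one linear program whose constraints are examples; this takes time polynomial in their bit length and is left implicit. The notation $\tO$ hides factors polylogarithmic in $d$, $1/\eps$, $1/\delta$, $1/\beta$, $\log(1/\gamma)$ and the other size parameters of the statement.

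\begin{definition}[Disagreement coefficient \cite{Han07}]
For regular $w$ and $s>0$, let $\DIS(w,s)$ be the set of $x$ such that $(v\cdot x)(w\cdot x)<0$ for some regular $v$ with $\dist(v,w)\le s$. Let
\[
\Delta(s)=\sup_{w\ \mathrm{regular}}\Pr_D[\DIS(w,s)],\qquad \theta(r)=\sup_{s\ge r}\frac{\Delta(s)}{s}.
\]
\end{definition}

The set $\DIS(w,s)$ is open, hence measurable. Taking $s=1$ shows that $\theta(r)\ge1$.

\begin{definition}[Splitting index \cite{Das05}]
$D$ is $(\rho,r,\tau)$-splittable if the following holds for every regular $w$ and every finite list $v_1,\dots,v_k$ of regular vectors with $\dist(v_i,w)>r$. With probability at least $\tau$ over $x\sim D$, at least $\rho k$ indices $i$ satisfy $(v_i\cdot x)(w\cdot x)<0$.
\end{definition}

Dasgupta's definition concerns arbitrary sets of distant pairs. We need only the case in which all pairs share an endpoint.

\subsection{From disagreement to splitting}

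The quantity $\varphi$ below is a version of the refinement of $\theta$ introduced by Zhang and Chaudhuri \cite{ZC14}. The event $E$ may depend on auxiliary randomness used to generate $x$.

\begin{lemma}
\label{lem:split}
Let $\varphi\ge1$ and $\ell=\lceil\log_2(1/r)\rceil$. Suppose that for every regular $w$ and every $s\in[r,1)$ there is an event $E$ with $\Pr[E]\le\varphi s$ such that
\[
\Pr[h_v(x)\ne h_w(x)\text{ and not }E]\le s/2
\quad\text{for all regular $v$ with }\dist(v,w)\le2s .
\]
Then $D$ is $(1/(4\varphi\ell),\,r,\,r/4)$-splittable. The hypothesis always holds with $\varphi=2\theta(r)$.
\end{lemma}
\begin{proof}
Given $w$ and $v_1,\dots,v_k$, choose $s=2^ir$ with $0\le i<\ell$ so that at least $k/\ell$ of the vectors are at distance in $(s,2s]$ from $w$. Let $f(x)$ be the fraction of those vectors that disagree with $w$ on $x$. Then $\E[f\mathbf 1_E]\ge s/2$. Outcomes with $f<1/(4\varphi)$ contribute at most $s/4$ to this expectation. Since $f\le1$, we get $\Pr[f\ge1/(4\varphi)]\ge s/4\ge r/4$. For the last claim, let $E$ be the event $x\in\DIS(w,2s)$.
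\end{proof}

\subsection{Simple examples}

\paragraph{Thresholds:}
In the plane, the sets on which $w$ disagrees with its clockwise rotations are nested, and the same holds for counterclockwise rotations. So $\Delta(s)\le2s$ for every distribution on $\R^2$.

\paragraph{Linear images and mixtures:}
The uniform distribution on the sphere has $\Delta(s)=O(s\sqrt d)$ \cite{Han07}, and invertible linear maps do not change $\Delta$. Suppose that each of $k$ distributions satisfies $\Delta(s)\le\theta s$ for all $s$. Then any mixture of them satisfies $\Delta(s)\le k\theta s$, because distance $s$ in the mixture implies distance at most $s/q$ in a component of weight $q$. The components may lie in different subspaces and may be discrete. For example, every distribution on vectors with at most two nonzero coordinates has $\theta(r)\le d^2$. In such cases there is no density, and vectors at a large angle may define the same classifier.

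\paragraph{A distribution that is not covered:}
Write affine halfspaces over a standard Gaussian $g$ as homogeneous halfspaces over $(g,1)$. A typical point can be cut off by a halfspace of mass $e^{-\Omega(d)}$. The constant classifier therefore makes $\Delta(s)$ close to $1$ unless $s$ is exponentially small. This agrees with the superpolynomial statistical query lower bound for that problem \cite{DKKTZ22}.

\section{Learning halfspaces with respect to general distributions}
\label{sec:main}

In this section and in the appendix we scale every example to unit length. This changes neither $\Delta$ nor the splitting index.

\subsection{Preliminaries}

We use two standard consequences of the fact that homogeneous halfspaces have VC dimension $d$.

\begin{lemma}[\cite{BEHW89,Hau95}]
\label{lem:vc}
For every distribution $D$:
\begin{enumerate}
\item A sample of size $O((d\ln(1/\eps)+\ln(1/\delta))/\eps)$ suffices to ensure, with probability at least $1-\delta/5$, that every $h_w$ which disagrees with $h_{w^*}$ on at most an $\eps/4$ fraction of the sample has $\dist(w,w^*)\le\eps$.
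\item There is a set of $(1/r)^{O(d)}$ regular vectors such that every regular vector is within distance $r$ of one of them.
\end{enumerate}
\end{lemma}

Let $Q$ be the unit ball, or its intersection with a closed homogeneous halfspace. A \emph{forecaster on $Q$} takes part in rounds $t=1,\dots,N$ of the following form.
\begin{enumerate}
\item It announces a vector $v_t\in Q$ and a function $p_t$ from unit vectors to $[-1,1]$, such that $p_t(x)$ is a positive multiple of $v_t\cdot x$ for each $x$.
\item A fresh batch of $m$ examples is drawn from $D$.
\item An example $x_t$ from the batch and a weight $a_t\in[0,1]$ are selected. They may depend on everything that has happened so far.
\item The label $y_t$ of $x_t$ is revealed. The \emph{debt} of the forecaster, initially $B_0=0$, becomes
\begin{equation}
\label{eq:debt}
B_t=\max\bigl\{0,\ B_{t-1}+a_t\bigl(\beta/4-y_t\,p_t(x_t)\bigr)\bigr\}.
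\end{equation}
\end{enumerate}
Thus a forecaster stays out of debt only if its predictions have weighted correlation about $\beta/4$ with the labels. The next theorem is proved in Appendix~\ref{app:forecast}.

\begin{theorem}
\label{thm:forecast}
Let $N\ge2$ and $\delta'\in(0,1/2]$. There are a forecaster on $Q$ and an explicit number
\[
1\le R=O\bigl(d\ln(N/\gamma)\ln(N/\delta')/\beta\bigr),
\]
which does not depend on $Q$, with the following properties.
\begin{enumerate}
\item Given the past, each $v_t$ has a density with respect to Lebesgue measure.
\item If $w^*\in Q$ and weak points have probability at most $1/(\beta^2mN)$, then with probability at least $1-\delta'$ we have $B_t\le R$ for all $t\le N$.
\item The forecaster can be simulated to within total variation distance $\delta''$ in time polynomial in $d$, $m$, $N$, $1/\beta$ and $\log(1/(\gamma\delta'\delta''))$.
\end{enumerate}
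\end{theorem}

\subsection{Active learning algorithm}

Besides $\eps,\delta,\beta$ and $\gamma$, Algorithm~\ref{alg:main} takes a test set size $n$, a batch size $m$ and a label budget $N$, each at least $2$. It never requests the label of a test point.

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} draws at most $n+mN$ examples and runs in time polynomial in $d,n,m,N,1/\beta$ and $\log(1/(\gamma\delta))$. Suppose that weak points have probability at most $1/(\beta^2mN)$, and that
\[
n\ge C\bigl(d\ln(1/(\eps r))+\ln(1/\delta)\bigr)/\eps
\]
for a sufficiently large absolute constant $C$. Then, with probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item If the algorithm returns a vector $\hat w$, then $\dist(\hat w,w^*)\le\eps$.
\item If $\Delta(2r)\le\eps/16$, $D$ is $(\rho,r,\tau)$-splittable and $m\ge\ln(5N/\delta)/\tau$, then the number of labels requested is at most
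\[
T^*=\frac{40R(1+\ln n)}{\beta\rho}
=O\left(\frac{d\,\ln(N/\gamma)\,\ln(nN/\delta)\,\ln n}{\rho\,\beta^2}\right).
\]
In particular, the algorithm returns a vector if $N>T^*$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[h]
\caption{{\tt CertifyHS}: active learning of halfspaces with Massart noise}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw test points $z_1,\dots,z_n$ and set $U=\{1,\dots,n\}$. Take $R$ from Theorem~\ref{thm:forecast} with $\delta'=\delta/(5(n+1))$.
\STATE Start a forecaster $P_0$ on the unit ball. For each $j$ and each $\sigma\in\{-1,1\}$, start a forecaster $P_{j,\sigma}$ on $\{u:\|u\|\le1,\ \sigma\,u\cdot z_j\ge0\}$.
\WHILE{$|U|>\eps n/4$}
\STATE If $N$ labels have been requested, stop and report failure.
\STATE Let $(w,p_0)$ be the announcement of $P_0$.
\STATE For $j\in U$, let $\sigma_j=-h_w(z_j)$ and let $(v_j,p_j)$ be the announcement of $P_{j,\sigma_j}$.
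\STATE Draw $m$ examples. Among them choose $x$ for which $J=\{j\in U:(v_j\cdot x)(w\cdot x)<0\}$ is largest.
\STATE Set $a_j=\dfrac{|p_0(x)|}{|p_0(x)|+|p_j(x)|}$ for $j\in J$, and $a_0=\dfrac1{|U|}\sum_{j\in J}(1-a_j)$.
\STATE Request the label $y$ of $x$. Give $(x,y)$ to $P_0$ with weight $a_0$, to $P_{j,\sigma_j}$ with weight $a_j$ for each $j\in J$, and to all other forecasters with weight $0$.
\STATE For each $j\in U$ such that the debt of $P_{j,\sigma_j}$ exceeds $R$, set $\hat y_j=-\sigma_j$ and remove $j$ from $U$.
\ENDWHILE
\RETURN any $\hat w$ with $\hat y_j(\hat w\cdot z_j)\ge1$ for all $j\notin U$ (report failure if there is none).
\end{algorithmic}
\end{algorithm}

\begin{proof}
We simulate each of the $2n+1$ forecasters to within total variation distance $\delta/(5(2n+1))$. This gives the running time, and it lets us analyze the exact forecasters at a cost of $\delta/5$ in probability. Almost surely, the target and all announced vectors are regular and are not orthogonal to any test point.

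\smallskip\noindent\emph{Correctness.}
The target lies in the set of $P_0$, and in the set of $P_{j,\sigma}$ for $\sigma=h_{w^*}(z_j)$. By Theorem~\ref{thm:forecast}, with probability at least $1-\delta/5$ none of these $n+1$ forecasters ever has debt above $R$. Assume this from now on. Then every assigned label $\hat y_j$ equals $h_{w^*}(z_j)$, so a multiple of $w^*$ satisfies the final linear program. Any solution disagrees with the target on at most $\eps n/4$ test points. Lemma~\ref{lem:vc}(1) gives the first claim, at a further cost of $\delta/5$.

\smallskip\noindent\emph{Most challengers are far from the champion.}
Assume the hypotheses of the second claim. We show that, with probability at least $1-\delta/5$,
\begin{equation}
\label{eq:fewdis}
|\{j:z_j\in\DIS(w,r)\}|\le\eps n/8\qquad\text{for every regular }w.
\end{equation}
Fix a cover as in Lemma~\ref{lem:vc}(2). For $w'$ in the cover, $\DIS(w',2r)$ has probability at most $\eps/16$. By the Chernoff bound it contains more than $\eps n/8$ test points with probability at most $e^{-\eps n/48}$. Our choice of $n$ permits a union bound over the cover. Almost surely, no test point is orthogonal to a member of the cover.

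Now let $w$ be regular and take $w'$ in the cover with $\dist(w,w')\le r$. Suppose that $z_j\in\DIS(w,r)$, with witness $v$. Both $v$ and $w$ are within distance $2r$ of $w'$, and one of them disagrees with $w'$ on $z_j$. So $z_j\in\DIS(w',2r)$, which proves \eqref{eq:fewdis}.

Consider any round. For $j\in U$, the choice of $\sigma_j$ gives $(v_j\cdot z_j)(w\cdot z_j)<0$. Hence $\dist(v_j,w)>r$ unless $z_j\in\DIS(w,r)$. Since $|U|>\eps n/4$, \eqref{eq:fewdis} shows that at least half of the indices $j\in U$ have $\dist(v_j,w)>r$. Apply splittability to these vectors. The batch is drawn after they are announced, so except with probability $(1-\tau)^m\le\delta/(5N)$ the chosen example satisfies
\begin{equation}
\label{eq:largeJ}
|J|\ge\rho|U|/2.
\end{equation}
At a last cost of $\delta/5$, we assume \eqref{eq:largeJ} in all rounds.

\smallskip\noindent\emph{Every round creates debt.}
For $j\in J$, the numbers $p_0(x)$ and $p_j(x)$ are nonzero and have opposite signs. The weights were chosen so that
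\[
a_jp_j(x)+(1-a_j)p_0(x)=0 .
\]
Summing over $j\in J$ and using the definition of $a_0$, we obtain
\begin{equation}
\label{eq:cancel}
a_0p_0(x)+\frac1{|U|}\sum_{j\in J}a_jp_j(x)=0,
\qquad
a_0+\frac1{|U|}\sum_{j\in J}a_j=\frac{|J|}{|U|}.
\end{equation}
Let $U_t$ be the set $U$ at the start of round $t$. After that round, let $B^0_t$ be the debt of $P_0$, and let $B^j_t$ be the sum of the debts of $P_{j,1}$ and $P_{j,-1}$. By \eqref{eq:debt}, a forecaster with weight $a$ and function $p$ has its debt changed by at least $a(\beta/4-yp(x))$. The first identity in \eqref{eq:cancel} cancels all terms that contain $y$. The second identity and \eqref{eq:largeJ} then give
\begin{equation}
\label{eq:progress}
(B^0_t-B^0_{t-1})+\frac1{|U_t|}\sum_{j\in U_t}(B^j_t-B^j_{t-1})\ \ge\ \frac{\beta\rho}{8}.
\end{equation}

\smallskip\noindent\emph{The total debt is bounded.}
Let $T$ be the number of rounds executed, and sum \eqref{eq:progress} over $t\le T$. The champion contributes $B^0_T\le R$. For each $j$, let $t_j$ be the last round $t\le T$ with $j\in U_t$. Before that round both debts of $j$ are at most $R$, and in that round at most one of them grows, by at most $5/4$. So $B^j_{t_j}\le2R+2$. The coefficients $1/|U_t|$ are nondecreasing and debts are nonnegative, so summation by parts gives
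\[
\sum_{t\le t_j}\frac{B^j_t-B^j_{t-1}}{|U_t|}\le\frac{B^j_{t_j}}{|U_{t_j}|}\le\frac{2R+2}{|U_{t_j}|}.
\]
List the indices $j$ in order of decreasing $t_j$. The $i$-th index in this list has $|U_{t_j}|\ge i$, and therefore $\sum_j1/|U_{t_j}|\le1+\ln n$. Altogether,
\[
T\beta\rho/8\le R+(2R+2)(1+\ln n)\le5R(1+\ln n).
\]
Each round requests one label, which proves the second claim.
\end{proof}

The first claim uses no bound on $\Delta$ or $\rho$. On an unfavorable distribution the algorithm may run out of labels, but it is unlikely to return an inaccurate halfspace. This is the kind of guarantee sought in testable learning \cite{RV23}.

Since $T^*$ grows only polylogarithmically with $N$, the conditions on $n$, $m$ and $N$, including $N>T^*$, can be met with
\begin{equation}
\label{eq:params}
n=\tO(d/\eps),\qquad m=\tO(1/\tau),\qquad N=\tO\bigl(d\log(1/\gamma)/(\rho\beta^2)\bigr).
\end{equation}

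\begin{corollary}
\label{cor:massart}
Suppose that the target has margin $\gamma$ and that $\theta(r)\le\theta$ for $r=\eps/(32\theta)$. Then halfspaces with Massart noise can be learned to accuracy $\eps$ in time $\poly(d,\theta,1/\eps,1/\beta,\log(1/(\gamma\delta)))$ from $\tO(\theta d\log(1/\gamma)/\beta^2)$ labels.

If $D$ is also $(\rho,r,\tau)$-splittable, then $\tO(d\log(1/\gamma)/(\rho\beta^2))$ labels suffice, in time that is polynomial in $1/\rho$ and $1/\tau$ as well.
\end{corollary}
\begin{proof}
Weak points have probability zero, and $\Delta(2r)\le2r\theta=\eps/16$. Theorem~\ref{thm:main} with \eqref{eq:params} gives the second statement. By Lemma~\ref{lem:split} we may always take $1/\rho=\tO(\theta)$ and $\tau=r/4$, which gives the first.
\end{proof}

The allowance for weak points lets the noise rate approach $1/2$. \emph{Tsybakov noise} with parameters $A\ge1$ and $\alpha\in(0,1)$ means that $\Pr_D[\beta(x)\le t]\le At^{\alpha/(1-\alpha)}$ for all $t>0$.

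\begin{corollary}
\label{cor:tsyb}
Fix $\alpha\in(0,1)$, let $\gamma$ and $\theta$ be as in Corollary~\ref{cor:massart}, and put $H=A\theta^2d\log(1/\gamma)/\eps$. Halfspaces with Tsybakov noise can be learned to accuracy $\eps$ in time $\poly(H,\log(1/\delta))$ from $\tO(\theta d\log(1/\gamma)\,H^{2(1-\alpha)/\alpha})$ labels.
\end{corollary}
\begin{proof}
Run the algorithm with $1/\rho=\tO(\theta)$, $\tau=r/4$ and a value of $\beta$ to be chosen. By \eqref{eq:params}, $\beta^2mN=\tO(H/A)$, where the dependence on $1/\beta$ is only polylogarithmic. Weak points have probability at most $A\beta^{\alpha/(1-\alpha)}$. This is at most $1/(\beta^2mN)$ for a suitable $\beta$ with $1/\beta=\tO(H^{(1-\alpha)/\alpha})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
By averaging, every distribution is $(r/2,r,r/2)$-splittable. Without the condition on $\Delta$, Theorem~\ref{thm:main} would therefore give a distribution-free algorithm with error $\OPT+\eps$, contrary to the conditional hardness result of \cite{DKMR22}.
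\end{remark}

\section{Competing with the best noiseless learner}
\label{sec:comp}

We now show that a good noiseless learner implies the hypotheses of Theorem~\ref{thm:main}. That learner appears only in the analysis, so it may know $D$ and use unlimited time. The arguments adapt the lower bound of \cite{Das05} and the connection between teaching sets and the disagreement coefficient found in \cite{WHE15}.

\begin{lemma}
\label{lem:hit}
Let $x_1,\dots,x_M$ be drawn independently from $D$. Suppose that for every regular $w$ there is a random set of indices $S_w$, which may depend on these points, such that $\E|S_w|\le q$ and
\[
\Pr[\exists i\in S_w: h_v(x_i)\ne h_w(x_i)]\ge3/8
\quad\text{for all regular $v$ with }\dist(v,w)>r.
\]
Then $D$ is $(1/(8q),\,r,\,1/(4M))$-splittable.
\end{lemma}
\begin{proof}
Given $w$ and $v_1,\dots,v_k$, let $f(x)$ be the fraction of the list that disagrees with $w$ on $x$. Averaging the hypothesis over the list gives
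\[
\frac38\le\E\sum_{i\in S_w}f(x_i)\le\frac{q}{8q}+M\Pr_D\Bigl[f\ge\frac1{8q}\Bigr].\qedhere
\]
\end{proof}

Say that \emph{pools of size $M$ can be labeled with $\Lambda$ queries} if there is a deterministic procedure with two properties. Given a pool of $M$ points and noiseless label queries to a regular target, it always outputs all $M$ labels correctly. For each such target, it makes at most $\Lambda$ queries in expectation when the pool is drawn from $D$. One valid choice of $\Lambda$ is the expectation, over the pool, of the optimal query complexity studied in \cite{GSS13}.

\begin{theorem}
\label{thm:pool}
Suppose that the target has margin $\gamma$, that pools of size $M$ can be labeled with $\Lambda$ queries, and that $\eps\ge44\Lambda/M$. Then halfspaces with Massart noise can be learned to accuracy $\eps$ in time $\poly(d,M,1/\beta,\log(1/(\gamma\delta)))$ from $\tO(\Lambda d\log(1/\gamma)/\beta^2)$ labels. The algorithm does not need to know $\Lambda$.
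\end{theorem}
\begin{proof}
Let $S_w$ be the set of indices that the procedure queries when the target is $w$. A regular $v$ that agrees with $w$ on these indices produces the same run, so it agrees with $w$ on the whole pool. Taking $v=-w$ shows that $\Lambda\ge1$. Put $r=1/(2M)$.

Condition on a value $x_i\in\DIS(w,2r)$ and fix a witness $v$ for it. With probability at least $(1-1/M)^{M-1}\ge1/e$, the vectors $v$ and $w$ agree on all other points of the pool. In that case $i\in S_w$. Summing over $i$ gives $\Lambda\ge M\Pr_D[\DIS(w,2r)]/e$. Hence $\Delta(2r)\le e\Lambda/M\le\eps/16$.

If $\dist(v,w)>r$, then with probability at least $1-e^{-1/2}>3/8$ the vectors $v$ and $w$ disagree somewhere on the pool, and therefore somewhere on $S_w$. By Lemma~\ref{lem:hit}, Theorem~\ref{thm:main} applies with $\rho=1/(8\Lambda)$ and $\tau=1/(4M)$. We set the budget $N$ as if $\Lambda$ were $M$, which changes $T^*$ only by logarithmic factors.
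\end{proof}

When $\Lambda$ is too large for this theorem, passive learning is already competitive. We use the following result of Diakonikolas, Gouleakis and Tzamos \cite{DGT19}. For every distribution on integer vectors with $b$-bit coordinates, a classifier of error at most $\eta+\eps$ can be found under Massart noise, with probability at least $1-\delta$, using at most $M_0=\poly(d,b,1/\eps,\log(1/\delta))$ labeled examples and steps.

\begin{corollary}
\label{cor:all}
Let $M\ge M_0/\eps$. There is an algorithm that runs in time $\poly(d,b,M,1/\beta,\log(1/\delta))$ and has the following guarantee for every distribution on integer vectors with $b$-bit coordinates. If pools of size $M$ can be labeled with $\Lambda$ queries, then under Massart noise, with probability at least $1-2\delta$, it requests $\tO(\Lambda d^2b/\beta^2)$ labels and returns a classifier of error at most $\eta+\eps$.
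\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} with $\log(1/\gamma)=\tO(db)$, budget $N=M_0$, and with $n$ and $m$ chosen for $r=1/(2M)$ and $\tau=1/(4M)$. If it reports failure, run the algorithm of \cite{DGT19} on fresh examples. The error bound follows from Theorem~\ref{thm:main}(1) and $\OPT\le\eta$.

If $\eps<44\Lambda/M$, the number of labels is at most $2M_0\le2\eps M<88\Lambda$. Otherwise the proof of Theorem~\ref{thm:pool} shows that the first stage requests at most $T^*=\tO(\Lambda d^2b/\beta^2)$ labels. The second stage is then reached only if $M_0\le T^*$.
\end{proof}

A learner that needs only small error, and may use a much larger pool, can require far fewer than $\Lambda$ queries. When $\Delta$ is small we compete with such learners too.

\begin{theorem}
\label{thm:pac}
Suppose that the target has margin $\gamma$ and that $\Delta(2r)\le\eps/16$. Suppose that some learner, using $M$ unlabeled examples and at most $q\le M$ noiseless labels, reaches error at most $r/2$ with probability at least $3/4$ for every regular target. Then halfspaces with Massart noise can be learned to accuracy $\eps$ in time $\poly(d,M,1/\eps,1/\beta,\log(1/(r\gamma\delta)))$ from $\tO(qd\log(1/\gamma)/\beta^2)$ labels.
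\end{theorem}
\begin{proof}
Let $\dist(v,w)>r$. Run the given learner on the targets $v$ and $w$ with the same pool and the same random bits. With probability at least $1/2$ both runs succeed, and then their outputs differ by the triangle inequality. This is possible only if $v$ and $w$ disagree on a point queried in the run on $w$. Apply Lemma~\ref{lem:hit} and Theorem~\ref{thm:main}.
\end{proof}

\section{Learning halfspaces over mixtures of log-concave distributions}
\label{sec:logc}

In this application the label bound depends on the number of components and not on the disagreement coefficient, and no margin has to be assumed. We need three known facts, which are also used in \cite{BF13}.

\begin{lemma}[\cite{LV07,BL13}]
\label{lem:logc}
There are absolute constants $c_0,c_1>0$ with the following properties. If $x$ is isotropic and log-concave, and $u,v$ are unit vectors at angle $\omega$, then:
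\begin{enumerate}
\item $\Pr[|u\cdot x|\le t]\le2t$ for all $t>0$;
\item $\Pr[h_u(x)\ne h_v(x)]\ge c_0\omega$;
\item if $\omega<\pi/2$, then $\Pr[h_u(x)\ne h_v(x)\text{ and }|u\cdot x|\ge c_1\omega]\le c_0\omega/4$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:logc}
Let $D$ be a mixture, with arbitrary weights, of $k$ mean-zero log-concave distributions whose covariance matrices have condition number at most $K$, where $K\ge2$. Then halfspaces with Massart noise can be learned to accuracy $\eps$ in time $\poly(d,k,1/\eps,1/\beta,\log(K/\delta))$ from $\tO(kd\log K/\beta^2)$ labels.
\end{theorem}
\begin{proof}
Generate $x$ by picking component $i$ with probability $q_i>0$ and setting $x=\Sigma_i^{1/2}x'$, where $x'$ is isotropic and log-concave. Let $v^{(i)}$ be the unit vector in the direction of $\Sigma_i^{1/2}v$, so that $h_v(x)=h_{v^{(i)}}(x')$. If $\dist(v,w)\le2s$, then by Lemma~\ref{lem:logc}(2) the angles $\omega_i$ between $v^{(i)}$ and $w^{(i)}$ satisfy
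\[
\sum_ic_0q_i\omega_i\le2s,\qquad\text{and so}\qquad\omega_i\le\bar\omega_i:=2s/(c_0q_i).
\]
Let $E$ be the event that $\bar\omega_i\ge\pi/2$ or $|w^{(i)}\cdot x'|<c_1\bar\omega_i$. Component $i$ contributes $O(q_i\bar\omega_i)=O(s)$ to $\Pr[E]$. By Lemma~\ref{lem:logc}(3), $v$ and $w$ disagree outside $E$ with probability at most $\sum_ic_0q_i\omega_i/4\le s/2$. Thus Lemma~\ref{lem:split} applies with $\varphi=O(k)$, for every $r$.

Next, Markov's inequality and Lemma~\ref{lem:logc}(1) show that for any unit vector $u$ and $t>0$,
\begin{equation}
\label{eq:band}
\Pr\bigl[|u\cdot x'|\le t\|x'\|\bigr]\le\min_{\lambda>0}\bigl(d/\lambda^2+2t\lambda\bigr)=3(dt^2)^{1/3}.
\end{equation}
If $x\in\DIS(w,2r)$ has witness $v$, then $|w^{(i)}\cdot x'|\le\|v^{(i)}-w^{(i)}\|\,\|x'\|\le2r\|x'\|/(c_0q_i)$. By \eqref{eq:band} and $\sum_iq_i^{1/3}\le k^{2/3}$, we have $\Delta(2r)=O((dk^2r^2)^{1/3})$. This is at most $\eps/16$ for a suitable $r=\Theta(\eps^{3/2}/(k\sqrt d))$.

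Finally, $|w^*\cdot x|<\gamma\|x\|$ implies $|w^{*(i)}\cdot x'|<\gamma\sqrt K\|x'\|$. By \eqref{eq:band}, weak points have probability at most $3(dK\gamma^2)^{1/3}$. With the parameters \eqref{eq:params}, this is at most $1/(\beta^2mN)$ for some $\gamma=1/\poly(K,d,k,1/\eps,1/\beta,1/\delta)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Discussion}

For halfspaces with Massart noise, the disagreement coefficient is enough to guarantee polynomial time, and the splitting index then bounds the number of labels. Our guarantees fall short of the inefficient ones in three respects. We bound the disagreement coefficient at every halfspace, since the champion need not be near the target. We use the splitting index at scale about $\eps/\theta$ rather than $\eps$. And the label bound contains the factor $\log(1/\gamma)$, which can be as large as $\tO(db)$ for discrete data.

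Algorithm~\ref{alg:main} uses individual examples, so it is not an active statistical algorithm in the sense of \cite{BF13}. We do not know whether the same bounds can be achieved in that model, where they would also give differential privacy. The proof of Theorem~\ref{thm:main} depends on halfspaces only through their VC dimension, the forecaster and the final linear program. This suggests looking for other classes that admit an efficient forecaster.

\appendix
\section{Online forecasting of halfspaces}
\label{app:forecast}

We prove Theorem~\ref{thm:forecast} using two known facts about log-concave measures.

\begin{lemma}[\cite{Bor74}]
\label{lem:borell}
Let $\pi$ be a log-concave probability measure on $\R^d$, and let $S$ be a symmetric convex set with $\pi(S)\ge2/3$. Then $\pi(\R^d\setminus tS)\le2^{-(t+1)/2}$ for all $t>1$.
\end{lemma}

\begin{lemma}[\cite{LV06,LV07}]
\label{lem:sample}
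Let $Q$ be the unit ball or a half-ball, and let $F$ be a convex $\Gamma$-Lipschitz function given by an evaluation oracle. One can sample to within total variation distance $\eps'$ of the density proportional to $e^{-F}$ on $Q$ with $\poly(d,\log(2+\Gamma),\log(1/\eps'))$ operations and oracle calls.
\end{lemma}

\paragraph{The forecaster.}
For a sufficiently small absolute constant $c\le1/120$, set
\[
L=1+d\ln(2N/\gamma),\qquad \kappa=\frac{c\beta}{\ln(N/\delta')}\le c\beta,\qquad R=\frac{2L}{\kappa}.
\]
For a unit vector $x$, let $g_x(u)=\max\{|u\cdot x|,\gamma\}$. The forecaster maintains a convex function $F$ on $Q$, initially zero. Let $\pi$ be the distribution on $Q$ with density proportional to $e^{-F}$. In each round the forecaster draws $I=O(\beta^{-2}\ln(mN/\delta'))$ independent samples $u_1,\dots,u_I$ from $\pi$ and announces
\[
v=\frac1I\sum_iu_i,\qquad p(x)=\frac{v\cdot x}{\hat\mu(x)},\qquad\text{where}\quad\hat\mu(x)=\frac1I\sum_ig_x(u_i).
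\]
Note that $\hat\mu(x)\ge\gamma$ and $|p(x)|\le1$. On receiving $(x,y)$ with weight $a$, it adds to $F$ the convex loss
\[
f(u)=\frac{\kappa a}{\hat\mu(x)}\Bigl(\frac\beta2\,g_x(u)-y\,u\cdot x\Bigr).
\]
If the new debt is zero, it then \emph{restarts} by setting $F=0$.

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
The vector $v$ is an average of independent vectors with densities, which gives the first property. Each loss is $(1/\gamma)$-Lipschitz, so $F$ is $(N/\gamma)$-Lipschitz. The third property follows from Lemma~\ref{lem:sample} with $\eps'=\delta''/(IN)$. For the second property we bound
\[
Z=\frac1{\vol(Q)}\int_Qe^{-F(u)}\,du
\]
from above in terms of the debt, and from below in terms of $F(w^*)$.

\smallskip\noindent\emph{Accuracy of the samples.}
Fix a round and a unit vector $x$. Let $\mu=\E_\pi g_x(u)\ge\gamma$ and $G=g_x(u)/\mu$. By Markov's inequality, the slab $\{u:|u\cdot x|\le3\mu\}$ has measure at least $2/3$. Lemma~\ref{lem:borell} gives
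\begin{equation}
\label{eq:tail}
\Pr_\pi[G\ge s]\le2e^{-s/9}\qquad\text{for all }s,
\end{equation}
where the case $s\le3$ is trivial. Also $|u\cdot x|/\mu\le G$. Given the past, the batch is independent of $u_1,\dots,u_I$. Apply Bernstein's inequality for subexponential variables and take a union bound over the $mN$ examples in all batches. With probability at least $1-\delta'/2$, the selected example of every round satisfies
\begin{equation}
\label{eq:acc}
|\hat\mu(x)-\mu|\le\beta\mu/100,\qquad\bigl|v\cdot x-\E_\pi[u\cdot x]\bigr|\le\beta\mu/100 .
\end{equation}

\smallskip\noindent\emph{Debt makes $Z$ small.}
In a round where \eqref{eq:acc} holds, $|f(u)|\le2\kappa aG$ and
\[
\E_\pi f\ge\kappa a\Bigl(\frac{\beta}{2.02}-\frac{\beta}{99}-yp(x)\Bigr)\ge\kappa a\bigl(0.45\beta-yp(x)\bigr).
\]
Since $2\kappa\le1/18$, \eqref{eq:tail} bounds $\E_\pi[G^2e^{2\kappa G}]$ by an absolute constant. For small enough $c$, it follows that $\E_\pi[f^2e^{|f|}/2]\le\kappa a\beta/5$. Using $e^{-f}\le1-f+f^2e^{|f|}/2$, we obtain
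\[
\E_\pi e^{-f}\le\exp\bigl(-\kappa a(\beta/4-yp(x))\bigr).
\]
Adding $f$ to $F$ multiplies $Z$ by the left-hand side. After a restart, $Z=1$ and the debt is zero. So, as long as \eqref{eq:acc} has held in all rounds, induction and \eqref{eq:debt} show that the current debt $B$ satisfies
\begin{equation}
\label{eq:upper}
Z\le e^{-\kappa B}\le1 .
\end{equation}

\smallskip\noindent\emph{A small loss at the target keeps $Z$ large.}
Suppose that \eqref{eq:upper} holds and that $F(w^*)\le L$. Put $\lambda=\gamma/(2N)$ and $Q^*=(1-\lambda)w^*+\lambda Q$. This set is contained in $Q$ and has volume $\lambda^d\vol(Q)$. Its points are within Euclidean distance $\gamma/N$ of $w^*$, so $F\le L+1$ on it. Thus $Q^*$ alone contributes at least $\lambda^de^{-L-1}=e^{-2L}$ to $Z$. With \eqref{eq:upper} this gives
\begin{equation}
\label{eq:lower}
B\le2L/\kappa=R\qquad\text{and}\qquad\pi(Q^*)\ge e^{-2L}.
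\end{equation}
The second inequality uses $Z\le1$, which is the purpose of the restarts. For any unit vector $x$, every $u\in Q^*$ has $g_x(u)\ge g_x(w^*)-\gamma\ge g_x(w^*)-\mu$. Comparing \eqref{eq:lower} with \eqref{eq:tail} yields $g_x(w^*)/\mu\le1+9(2L+\ln2)\le26L$. If \eqref{eq:acc} holds in the next round, its selected example therefore satisfies
\begin{equation}
\label{eq:incr}
g_x(w^*)/\hat\mu(x)\le30L .
\end{equation}

\smallskip\noindent\emph{The loss at the target stays small.}
Write the loss of the target in round $t$ as $f_t(w^*)=\zeta_t(\beta/2-Y_t)$, where
\[
\zeta_t=\frac{\kappa a_t\,g_{x_t}(w^*)}{\hat\mu(x_t)}\ge0,\qquad Y_t=\frac{y_t\,w^*\cdot x_t}{g_{x_t}(w^*)}\in[-1,1].
\]
The number $\zeta_t$ is determined before $y_t$ is revealed. The conditional mean $\bar Y_t$ of $Y_t$ at that moment is always nonnegative, and it is at least $\beta$ unless $x_t$ is weak. Let $X_t=f_t(w^*)$ if $\zeta_t\le30\kappa L$, and let $X_t=0$ otherwise. Put $\nu=\beta/(30\kappa L)$. In the first case $\nu\zeta_t\le\beta$, and Hoeffding's lemma bounds the expectation of $e^{\nu X_t}$ over the label by
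\[
\exp\Bigl(\nu\zeta_t\bigl(\beta/2-\bar Y_t\bigr)+\tfrac12\nu^2\zeta_t^2\Bigr)\le\exp\bigl(\nu\zeta_t(\beta-\bar Y_t)\bigr).
\]
In both cases, then, this expectation is at most $1$ if $x_t$ is not weak, and at most $e^{\beta^2}\le1+2\beta^2$ if it is. The batch contains a weak point with probability at most $1/(\beta^2N)$. Hence, conditionally on the previous rounds, $\E e^{\nu X_t}\le1+2/N$.

For each starting round $t_0$, the process $\prod_{t=t_0}^{t_1}e^{\nu X_t}/(1+2/N)$ is thus a nonnegative supermartingale in $t_1$. We have $\nu L=\ln(N/\delta')/(30c)\ge4\ln(N/\delta')$. The maximal inequality and a union bound over $t_0$ show that, except with probability $Ne^{2-\nu L}\le\delta'/2$,
\begin{equation}
\label{eq:sums}
\sum_{t=t_0}^{t_1}X_t\le L\qquad\text{for all }1\le t_0\le t_1\le N .
\end{equation}

\smallskip\noindent\emph{Conclusion.}
With probability at least $1-\delta'$, \eqref{eq:sums} holds and \eqref{eq:acc} holds in every round. On this event we show by induction on $t$ that $X_t=f_t(w^*)$ and that $F(w^*)\le L$ after round $t$. Initially $F=0$. If $F(w^*)\le L$ before round $t$, then \eqref{eq:incr} gives $\zeta_t\le30\kappa L$, so $X_t=f_t(w^*)$. After the round, $F(w^*)$ is the sum of the $X_i$ since the last restart, which is at most $L$ by \eqref{eq:sums}. This completes the induction, and \eqref{eq:lower} gives $B_t\le R$ for all $t\le N$.
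\end{proof}

\end{document}
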